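# Multilinear models of concave forms: exponential gaps, rigidity of the sphere, and the optimal shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating methods for tensor eigenvalues shift a form of even degree $d$ until it is concave and then minimize its multilinear function over a product of spheres. Chen, Zhu and Cartis conjectured that, for a concave form, one of the $d$ blocks is always at least as good as the multilinear value. They also asked whether the approach extends to other compact sets and to inhomogeneous objectives. We settle all three questions.

Concavity makes the multilinear model exact in every even degree on a compact set $S$ if and only if $\operatorname{conv}(S\cup -S)$ is an ellipsoid. On every other set the gap grows exponentially in $d$. The conjecture holds only for $d\le4$, and for large $d$ it fails by a factor between $1.5^d$ and $2.66^d$. The best constant in El Khadir's Cauchy–Schwarz inequality for convex forms of degree $2m$ has exact order $m^{-2}(e^{4G/\pi}/2)^m$, where $G$ is Catalan's constant. This disproves his conjecture that it equals $1$ for odd $m$.

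In the positive direction, we prove a sharp pointwise form of Banach's theorem. It restores the conjectured inequality after a shift of size $(d-1)\|\mathcal A\|$ and gives an exact model for every polynomial on every compact set.

**Keywords** Tensor eigenvalues · Convex forms · Multilinear optimization · Polarization constants

**Mathematics Subject Classification** 15A69 · 46G25 · 52A40 · 90C23

## 1 Introduction

The extremal Z-eigenvalues of a symmetric tensor are the extreme values of a form on the unit sphere. Many algorithms replace this form by its symmetric multilinear function, because the new problem can be solved in closed form in each block [5,6,7,8]. The replacement rests on Banach's theorem [2], which says that the two functions have the same maximal modulus.

Chen, Zhu and Cartis [8] applied this idea to generalized eigenvalues. They shift each Dinkelbach subproblem to obtain a concave form $h$ of even degree $d$, run proximal alternating minimization (PAM) on a multilinear model, and return the best block. They conjectured that every such $h$ satisfies
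$$
\min\{h(\mathbf x_1),\dots,h(\mathbf x_d)\}\le h(\mathbf x_1,\dots,\mathbf x_d)\qquad\text{for all unit vectors }\mathbf x_i. \tag{1}
$$
We take the right side to be the symmetric multilinear function of $h$. They also asked whether the sphere can be replaced by other compact sets, and whether inhomogeneous objectives admit a similar model.

Inequality (1) is known for $d=2,4$ [6,7,8]. A closely related inequality was studied by El Khadir [10]. Let $A_m^*$ be the least constant such that
$$
p(\underbrace{\mathbf x,\dots,\mathbf x}_{m},\underbrace{\mathbf y,\dots,\mathbf y}_{m})\le A_m^*\sqrt{p(\mathbf x)p(\mathbf y)} \tag{2}
$$
for all convex forms $p$ of degree $2m$. The values $A_2^*=A_3^*=1$ underlie the proofs that convex quaternary quartics and convex ternary sextics are sums of squares [10,12]. El Khadir showed that $A_m^*>1$ for even $m\ge4$, which already contradicts (1) for $d=8,12,\dots$. A sextic counterexample is implicit in Reznick's study of convex binary forms [13]. These violations are small: the computed values of $A_m^*$ for $m\le 8$ do not exceed $1.07$. El Khadir conjectured that $A_m^*=1$ for all odd $m$, and left the values for larger even $m$ open.

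More is known without convexity. Banach's equality for quadratic forms characterizes real inner product spaces [4]. Dimant, Galicer and Rodríguez [9] showed that the gap for arbitrary forms can be exponential in a fixed real normed space. The preprint [14] bounds its base strictly below $4/\pi$. The planar extremal function behind such estimates was studied by Baran [3]. We claim no novelty for the estimates on arbitrary binary forms that we derive along the way, or for the constant $e^{2G/\pi}/\sqrt2$ they contain.

Our results fall into three groups.

1. **Constraint sets.** On any fixed compact set, concavity reduces the worst multilinear gap by at most a polynomial factor in $d$ (Theorem 2). The gap is absent when the symmetric convex hull of the set is an ellipsoid, and exponential otherwise (Theorem 3).
2. **The two conjectures.** Inequality (1) holds exactly for $d\le4$ (Theorem 1). With unrestricted dimension its best constant grows exponentially, with base above $1.508$ but strictly below the base $e$ of arbitrary forms (Theorem 4). We determine $A_m^*$ up to an absolute factor (Theorem 5).
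3. **The optimal shift.** Inequality (1) holds for $h=\mathcal A\mathbf x^d-\alpha\|\mathbf x\|^d$ whenever $\alpha\ge(d-1)\|\mathcal A\|$, and $d-1$ is optimal (Theorem 6). This yields an exact model for all polynomials on all compact sets (Corollary 3).

Section 2 fixes notation, and Section 3 proves the main theorems. Section 4 applies them to generalized eigenvalues and high-order trust-region subproblems. Section 5 lists what remains open.

## 2 Preliminaries

Throughout, $d=2m$ is even, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_j$ are the coordinate vectors. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. The symbols $\epsilon_j$ denote independent uniform signs.

For a symmetric tensor $\mathcal A$ and its form $p(\mathbf x)=\mathcal A\mathbf x^d$, put
$$
p(\mathbf x_1,\dots,\mathbf x_d)=\langle\mathcal A,\mathbf x_1\circ\dots\circ\mathbf x_d\rangle=\frac1{d!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_d\;p\Big(\sum_i\epsilon_i\mathbf x_i\Big)\Big]. \tag{3}
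$$
Powers indicate repeated arguments, so $\mathbf v^\top\nabla^2p(\mathbf x)\mathbf v=d(d-1)p(\mathbf x^{d-2},\mathbf v^2)$. We write $\|\mathcal A\|=\max_{\|\mathbf x\|=1}|\mathcal A\mathbf x^d|$, which is at most $\|\mathcal A\|_F$.

**Lemma 1** (Banach [2]). *For all vectors $\mathbf x_i$, we have $|p(\mathbf x_1,\dots,\mathbf x_d)|\le\|\mathcal A\|\,\|\mathbf x_1\|\cdots\|\mathbf x_d\|$.*

It is convenient to work with the convex form $p=-h$. Every convex form of even degree is nonnegative.

Let $S\subset\mathbb R^n$ be compact. After restricting to its span, we assume that $S$ spans $\mathbb R^n$. Let $K_S=\operatorname{conv}(S\cup-S)$, let $K_S^\circ$ be its polar, and let $\|\cdot\|_S$ be the norm with unit ball $K_S$. Define
$$
\Gamma_d(S)=\sup_{p\ \rm convex}\frac{\max_{\mathbf x_i\in S}p(\mathbf x_1,\dots,\mathbf x_d)}{\max_S p},\qquad
c_d(S)=\sup_{r}\frac{\max_{\mathbf x_i\in K_S}|r(\mathbf x_1,\dots,\mathbf x_d)|}{\max_{K_S}|r|},
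$$
where $p$ and $r$ range over nonzero forms of degree $d$. Thus $\Gamma_d(S)=1$ means that the multilinear model is exact on $S$ for every concave form. The number $c_d(S)$ is the classical polarization constant. A convex form has the same maximum on $S$ and on $K_S$, so $1\le\Gamma_d(S)\le c_d(S)$.

Composing forms with a surjective linear map $T$ gives
$$
\Gamma_d(TS)\le\Gamma_d(S). \tag{4}
$$
Composing with $\mathbf t\mapsto\sum_it_i\mathbf x_i$ gives
$$
\Gamma_d:=\sup_{n,S}\Gamma_d(S)=\sup\{p(\mathbf e_1,\dots,\mathbf e_d):\ p\text{ convex on }\mathbb R^d,\ p(\mathbf e_j)\le1\text{ for all }j\}. \tag{5}
$$
Hence $\Gamma_d$ is the least factor by which the left side of (1) must be multiplied to make (1) true.

We use three further classical facts.

- A trigonometric polynomial $T$ of degree at most $d$ satisfies $\max|T'|\le d\max|T|$ (Bernstein).
- If $\deg g\le d$ and $|g|\le1$ on $[-1,1]$, then $|g'(t)|\le\min\{d^2,d/\sqrt{1-t^2}\}$ there (Markov, Bernstein).
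- A positive definite binary form of degree $2k$ equals $|Q|^2$ on $\mathbb R^2$, where $Q=a\prod_{j=1}^k(x_2-\omega_jx_1)$ with $a>0$ and $\operatorname{Im}\omega_j<0$. We call $Q$ its *spectral factor*.

## 3 The Gap between a Concave Form and Its Multilinear Model

We first find the degrees in which (1) holds. We then give a convexification lemma, which is the source of all our exponential lower bounds. The last subsection treats shifted forms.

### 3.1 Degrees in Which the Conjecture Holds

**Theorem 1.** *For $d\le4$, every convex form satisfies*
$$
p(\mathbf x_1,\dots,\mathbf x_d)\le\frac1d\sum_ip(\mathbf x_i). \tag{6}
$$
*For every even $d\ge6$, inequality (1) fails in two variables.*

*Proof.* For $d=2$, (6) says that $p(\mathbf x_1-\mathbf x_2)\ge0$. For $d=4$, the known argument [6,7] amounts to the identity
$$
2\sum_{i=1}^4t_i^4-8t_1t_2t_3t_4=\sum_{i\le2<j}(t_i-t_j)^2(t_i+t_j)^2+(t_1+t_2)^2(t_3-t_4)^2+(t_1-t_2)^2(t_3+t_4)^2 .
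$$
Replace each monomial by the corresponding multilinear value. Every term on the right becomes some $p(\mathbf u^2,\mathbf v^2)\ge0$, and (6) follows.

Let $d\ge6$. As in [10], identify a binary form $p$ with the linear functional $s^kt^{d-k}\mapsto p(\mathbf e_1^k,\mathbf e_2^{d-k})$. Then $p$ is convex exactly when this functional is nonnegative on the convex cone $\mathcal C$ generated by the products $\ell_1^{d-2}\ell_2^2$ of linear forms. The cone is closed, because it is generated by a compact set of forms with positive mean on the unit circle.

The form $g=(d-2)s^d+2t^d-d\,s^{d-2}t^2$ vanishes at $(1,\pm1)$. If $g\in\mathcal C$, every generator used must vanish at both points. Then $g$ is a combination of $(s+t)^{d-2}(s-t)^2$ and $(s-t)^{d-2}(s+t)^2$, so its coefficients of $s^d$ and $t^d$ agree. This is false for $d\ge6$.

Separating $g$ from $\mathcal C$ gives a convex $p$ with
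$$
p(\mathbf e_1^{d-2},\mathbf e_2^2)>\tfrac{d-2}d\,p(\mathbf e_1)+\tfrac2d\,p(\mathbf e_2)\ge p(\mathbf e_1)^{1-2/d}p(\mathbf e_2)^{2/d}.
$$
Add a small multiple of $x_1^d+x_2^d$ and rescale the variables so that $p(\mathbf e_1)=p(\mathbf e_2)=1$. Then $p(\mathbf e_1^{d-2},\mathbf e_2^2)>1$, and $h=-p$ violates (1). ∎

### 3.2 Convexification and General Compact Sets

The usual way to make a form convex is to add a multiple of $\|\mathbf x\|^d$. Away from the sphere this can increase the maximum exponentially. The following construction adapts the added form to $S$.

**Lemma 2.** *Suppose that $|x_j|\le\|\mathbf x\|_S$ for all $\mathbf x$ and $j$. Let $\mu$ be a probability measure on $K_S^\circ$, and put $W(\mathbf x)=\int\langle\boldsymbol\xi,\mathbf x\rangle^{d-2}d\mu(\boldsymbol\xi)$. Let $L>0$, and let $r$ be a form of degree $d$ with*
$$
|\mathbf v^\top\nabla^2r(\mathbf x)\mathbf v|\le L\,W(\mathbf x)\|\mathbf v\|^2\qquad\text{for all }\mathbf x,\mathbf v .
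$$
*Then there is a convex form $p$ with $p\le56n$ on $S$ and*
$$
|p(\mathbf x_1,\dots,\mathbf x_d)-r(\mathbf x_1,\dots,\mathbf x_d)/L|\le28n\qquad(\mathbf x_i\in S).
$$
*In particular, $|r(\mathbf x_1,\dots,\mathbf x_d)|\le84nL\,\Gamma_d(S)$ for all $\mathbf x_i\in K_S$.*

*Proof.* Define
$$
q(\mathbf x)=\int\sum_{j=1}^n\sum_{\sigma\in\{-1,0,1\}}\big(\langle\boldsymbol\xi,\mathbf x\rangle+\sigma x_j/d\big)^d\,d\mu(\boldsymbol\xi).
$$
For $\mathbf x_i\in S$ we have $|q(\mathbf x_1,\dots,\mathbf x_d)|\le n(1+2e)\le7n$.

Fix $\boldsymbol\xi$ and $j$, and put $a=\langle\boldsymbol\xi,\mathbf x\rangle$ and $b=\langle\boldsymbol\xi,\mathbf v\rangle$. One sign $\sigma=\pm1$ satisfies $|a+\sigma x_j/d|\ge|a|$. The terms indexed by $0$ and by this $\sigma$ contribute at least
$$
d(d-1)\,a^{d-2}\big[b^2+(b+\sigma v_j/d)^2\big]\ge\tfrac14a^{d-2}v_j^2
$$
to $\mathbf v^\top\nabla^2q(\mathbf x)\mathbf v$. The third term is nonnegative. Hence $\nabla^2q\succeq\frac14WI$.

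Both forms $p_\pm=4q\pm r/L$ are therefore convex, and so nonnegative. Their sum is $8q$, so each is at most $56n$ on $S$. The form $p=p_+$ has the stated properties. Using both signs gives
$$
|r(\mathbf x_1,\dots,\mathbf x_d)|/L\le56n\,\Gamma_d(S)+28n\le84n\,\Gamma_d(S)
$$
for $\mathbf x_i\in S$. Multilinearity extends this bound to $K_S$. ∎

We first take $\mu$ to be the uniform measure on $K_S^\circ$, as in the polynomial approximation of norms [1]. For even $k\ge0$,
$$
e^{-2}(k+2)^{-n}\|\mathbf x\|_S^k\le\int\langle\boldsymbol\xi,\mathbf x\rangle^k\,d\mu(\boldsymbol\xi)\le\|\mathbf x\|_S^k. \tag{7}
$$
For the lower bound, choose $\boldsymbol\xi_0\in K_S^\circ$ with $\langle\boldsymbol\xi_0,\mathbf x\rangle=\|\mathbf x\|_S$, and put $\eta=1/(k+2)$. The subset $(1-\eta)\boldsymbol\xi_0+\eta K_S^\circ$ has measure $\eta^n$. On it the integrand is at least $(1-2\eta)^k\|\mathbf x\|_S^k\ge e^{-2}\|\mathbf x\|_S^k$.

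**Theorem 2.** *For every compact $S$ spanning $\mathbb R^n$ and every even $d$,*
$$
\frac{c_d(S)}{4400\,n^2d^{\,n+4}}\le\Gamma_d(S)\le c_d(S).
$$

*Proof.* By Auerbach's lemma, we may choose coordinates with $\|\mathbf x\|_\infty\le\|\mathbf x\|_S\le\|\mathbf x\|_1$. Let $|r|\le1$ on $K_S$, and let $\|\mathbf x\|_S=\|\mathbf v\|_S=1$.

The polynomial $g(t)=r(\mathbf x+t\mathbf v/d)$ is bounded by $e$ on $[-1,1]$. Bernstein's inequality, applied on $[-1,1]$ and then on $[-\frac12,\frac12]$, gives $|g''(0)|\le4ed^2/\sqrt3<7d^2$. By homogeneity and (7), for all $\mathbf x,\mathbf v$,
$$
|\mathbf v^\top\nabla^2r(\mathbf x)\mathbf v|\le7d^4\|\mathbf x\|_S^{d-2}\|\mathbf v\|_S^2\le7e^2n\,d^{\,n+4}\,W(\mathbf x)\|\mathbf v\|^2 .
$$
Lemma 2 now gives the result, since $84\cdot7e^2<4400$. ∎

We can now classify the constraint sets.

**Theorem 3** (Rigidity). *If $K_S$ is an ellipsoid, then $\Gamma_d(S)=1$ for every even $d$. Otherwise there is $\rho=\rho(S)>1$ such that $\Gamma_d(S)\ge c\,d^{-7}\rho^d$ for every even $d$.*

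*Proof.* The first assertion follows from Lemma 1 after a linear change of variables.

Suppose that $K_S$ is not an ellipsoid. Then the dual norm violates the parallelogram law on some pair of functionals. These define a map $T$ onto $\mathbb R^2$ for which $TK_S$ is not an ellipse. By (4), we may assume $n=2$.

Choose coordinates in which the ellipse of least area containing $K_S$ is the unit disc. Since $K_S$ is a proper closed subset of the disc,
$$
\rho:=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\|(\cos\theta,\sin\theta)\|_S\,d\theta\Big)>1 .
$$
John's theorem provides unit vectors $\mathbf u_j\in K_S$ and weights $\lambda_j\ge0$ with $\sum_j\lambda_j\mathbf u_j\mathbf u_j^\top=I$ and $\sum_j\lambda_j=2$. For $\mathbf z=(1,i)$ this gives $\mathbf z=\sum_j\lambda_j(\mathbf u_j^\top\mathbf z)\mathbf u_j$, where $|\mathbf u_j^\top\mathbf z|=1$. Expanding multilinearly, every real form $r$ of degree $d$ satisfies
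$$
|r(\mathbf z)|\le2^dc_d(S)\max_{K_S}|r|. \tag{8}
$$

Let $Q$ be the spectral factor of the form in (7) with $k=2d$. Then
$$
\frac{\|\mathbf x\|_S^d}{e(2d+2)}\le|Q(\mathbf x)|\le\|\mathbf x\|_S^d\qquad(\mathbf x\in\mathbb R^2).
$$
Each linear factor $\ell$ of $Q$ satisfies $|\ell(\mathbf z)|\ge|\ell(\bar{\mathbf z})|$ and $2\ell(\cos\theta,\sin\theta)=e^{-i\theta}\ell(\mathbf z)+e^{i\theta}\ell(\bar{\mathbf z})$. By Jensen's formula, $|\ell(\mathbf z)|$ is twice the geometric mean of $|\ell|$ on the circle. Multiplying over the factors gives
$$
|Q(\mathbf z)|\ge\frac{(2\rho)^d}{e(2d+2)}.
$$
Write $Q=r_1+ir_2$ with real forms $r_1,r_2$, and apply (8) to both. This gives $c_d(S)\ge\rho^d/(4e(d+1))$. Theorem 2 with $n=2$ completes the proof. ∎

### 3.3 The Best Constant in Unrestricted Dimension

For a fixed set, Theorem 2 shows that convex and arbitrary forms have the same exponential rate. That rate is below $4/\pi$ by [14]. If the dimension may grow, the constant for arbitrary forms is $d^d/d!$, with rate $e$ (see [9]). The rate for convex forms lies strictly between these two values.

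**Theorem 4.** *Put $M_k=\mathbb E(\epsilon_1+\dots+\epsilon_k)^k$. For even $d\ge4$,*
$$
\frac{M_{d-2}}{84\,d^2\,d!}\le\Gamma_d\le d\,e^{-0.024d}\,\frac{d^d}{d!}.
$$
*Consequently $1.508<\liminf\Gamma_d^{1/d}\le\limsup\Gamma_d^{1/d}<2.66$.*

*Proof. Lower bound.* Take $S=\{\mathbf e_1,\dots,\mathbf e_d\}$ and $r=x_1\cdots x_d$, and let $\mu$ be uniform on $\{\pm1\}^d$. For $i\ne j$,
$$
W(\mathbf x)\ge\mathbb E\Big(\sum_{k\ne i,j}\epsilon_kx_k\Big)^{d-2}\ge M_{d-2}\prod_{k\ne i,j}|x_k| .
$$
The first step is Jensen's inequality. The second is the weighted AM–GM inequality. Indeed, the middle expression is a symmetric form of degree $d-2$ in the $d-2$ numbers $|x_k|$, with nonnegative coefficients of sum $M_{d-2}$.

Lemma 2 therefore applies with $L=d/M_{d-2}$. Since $r(\mathbf e_1,\dots,\mathbf e_d)=1/d!$, the lower bound follows. Moreover, $M_k\ge2^{-k}\binom kj(k-2j)^k$ for even $k$. With $j=\lfloor k/12\rfloor$, Stirling's formula gives
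$$
\liminf(M_k/k!)^{1/k}\ge5e\cdot11^{-11/12}>1.508 .
$$

*Upper bound.* Let $p$ be as in (5), so that $0\le p\le\|\cdot\|_1^d$. We use symmetrization in the manner of Minsky and Papert. Let $R(k)$ be the mean of $p(\sum_{j\in I}\epsilon_j\mathbf e_j)$ over all signs and all $k$-element sets $I$. Then $0\le R(k)\le k^d$, and (3) gives $p(\mathbf e_1,\dots,\mathbf e_d)\le R(d)/d!$. We may assume $R(d)>0$. Put
$$
P(w)=\sum_{k=1}^d\binom dkR(k)w^k .
$$
A monomial of $p$ contributes to $P$ only if all its exponents are even. It then involves $s\le d/2$ variables and contributes a multiple of $w^s(1+w)^{d-s}$. Thus at least half of the roots of $P$ equal $-1$.

Consider the circle $w=e^{-2}(u+e^{i\theta})$ with $u=2^{-1/2}$. On it, the mean of $\log|w-a|$ is at least $-2$ for every $a$, and equals $\log(1+ue^{-2})$ for $a=-1$. Hence
$$
\operatorname{mean}\,\log|P(w)|\ge\log R(d)-d+\tfrac d2\log(1+ue^{-2}). \tag{9}
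$$

For an estimate in the other direction, let $\varphi(t)=(1-t)\log\frac t{1-t}$, with $\varphi(1)=0$. The entropy bound for binomial coefficients gives $\binom dkk^d\le d^de^{d\varphi(k/d)}$. We have
$$
\varphi(\tfrac12)=0,\qquad\varphi'(\tfrac12)=2,\qquad\varphi''(t)=-\frac1{t^2(1-t)}\le-\frac{27}4 .
$$
It follows that $\varphi(t)+t\lambda\le\frac\lambda2+\frac2{27}(\lambda+2)^2$ for all real $\lambda$.

Take $\lambda=\log|w|$. On our circle, $\lambda+2=\log|1+ue^{-i\theta}|$ has mean $0$ and mean square $\frac12\sum_{j\ge1}2^{-j}j^{-2}$. Therefore
$$
\operatorname{mean}\,\log|P(w)|\le\log d+d\log d-d+\frac d{27}\sum_{j\ge1}\frac{2^{-j}}{j^2}.
$$
The last term is less than $0.0216\,d$, while $\frac12\log(1+ue^{-2})>0.0456$. Comparison with (9) gives $R(d)\le d\cdot d^de^{-0.024d}$, as required. ∎

### 3.4 The Generalized Cauchy–Schwarz Constant

When only two distinct blocks occur, each $m$ times, we can determine the exact order of the gap.

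**Theorem 5.** *Let $G$ be Catalan's constant and $\kappa=e^{2G/\pi}/\sqrt2$. Then*
$$
A_m^*\asymp m^{-2}\kappa^{2m},\qquad\kappa^2=1.6049\ldots
$$
*In particular, $A_m^*\to\infty$ along the odd integers as well as the even ones.*

*Proof.* On the closed upper half-plane, with $0\le\arg w\le\pi$, define
$$
F(\zeta)=\exp\int_0^\zeta\frac{w-1-\frac{2i}\pi\log w}{w^2-1}\,dw .
$$
The singularities of the integrand at $\pm1$ are removable, and the one at $0$ is integrable. Thus $F$ is continuous, zero-free, and holomorphic in the interior. Also, $F(\zeta)/\zeta$ has a nonzero limit at infinity.

Taking real and imaginary parts gives, for real $t\neq0$ and $0<\phi<\pi$,
$$
|F(t)|=1+|t|,\qquad\frac d{dt}\arg F(t)=-\frac2\pi\,\frac{\log|t|}{t^2-1},\qquad\frac d{d\phi}\log|F(e^{i\phi})|=\frac{\cos\phi-1+2\phi/\pi}{2\sin\phi}. \tag{10}
$$
So $|F(e^{i\phi})|$ has a unique maximum, at $\phi=\pi/2$, and this maximum is nondegenerate. Since $|F(1)|=2$ and $\int_0^{\pi/2}\phi/\sin\phi\,d\phi=2G$, its value is $2\kappa$. Laplace's method and Stirling's formula give
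$$
\int_0^\pi|F(e^{i\phi})|^{2m}\,d\phi\asymp\frac{(2\kappa)^{2m}}{\sqrt m}\asymp\binom{2m}m\kappa^{2m}. \tag{11}
$$
Recall that the coefficient of $x_1^mx_2^m$ in a binary form $p$ is $\binom{2m}mp(\mathbf e_1^m,\mathbf e_2^m)$.

*Lower bound.* Assume $m\ge2$. Take $S=\{\mathbf e_1,\mathbf e_2\}$ and let $\mu$ be uniform on $(1,\pm1)$. Then
$$
\tfrac12\|\mathbf x\|_1^{d-2}\le W(\mathbf x)\le\|\mathbf x\|_1^{d-2}.
$$
Let $Q=\sum_ja_jx_1^{m-1-j}x_2^j$ be the spectral factor of $W$. The maximum principle, applied to $F^{m-1}/Q(1,\cdot)$, gives $|Q(1,\zeta)|^2\ge\frac12|F(\zeta)|^{d-2}$ in the upper half-plane. Define the real form
$$
r(x_1,x_2)=x_1x_2\operatorname{Re}\big[Q(x_1,x_2)\overline{Q(x_2,x_1)}\big].
$$
Its coefficient of $x_1^mx_2^m$ is $\sum_j|a_j|^2$. Parseval's identity and (11) yield
$$
r(\mathbf e_1^m,\mathbf e_2^m)\ge c\kappa^{2m}. \tag{12}
$$

Next we bound the Hessian of $r$. On $[0,1]$ we have $g(t):=r(t,1-t)=t(1-t)\omega(t)$, where $|\omega|\le1$ and $\deg\omega\le d$. The Markov and Bernstein inequalities give $|\omega'|\le2d^2$ and $t(1-t)|\omega'|\le d$. Applying the trigonometric inequality twice to $\omega(\frac{1+\cos\theta}2)$ gives
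$$
|t(1-t)\omega''+(\tfrac12-t)\omega'|\le d^2 .
$$
Hence $|g|\le1$, $|g'|\le Cd$ and $|g''|\le Cd^2$.

By Euler's identity, the Hessian of $r$ at $(t,1-t)$ has entries $d(d-1)g$, $(d-1)g'$ and $g''$ in the basis $(t,1-t),(1,-1)$. This basis is bounded and has determinant $-1$, so the Hessian has norm at most $Cd^2$. The other three edges of the $\ell_1$ ball are treated in the same way.

Lemma 2 therefore applies with $L=Cd^2$. It gives a convex $p$ with $p(\mathbf e_1),p(\mathbf e_2)\le112$. By (2) and (12),
$$
112A_m^*\ge p(\mathbf e_1^m,\mathbf e_2^m)\ge c\,m^{-2}\kappa^{2m}-56 .
$$
Since $A_m^*\ge1$, the lower bound follows.

*Upper bound.* By restriction and scaling, it suffices to bound $p(\mathbf e_1^m,\mathbf e_2^m)$ for a convex binary form with $p(\mathbf e_1),p(\mathbf e_2)\le1$. Then $0\le p\le\|\cdot\|_1^d$. By the maximum principle, $f(\zeta)=p(1,\zeta)/F(\zeta)^d$ satisfies $|f|\le1$. We claim that
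$$
|f(\zeta)|\le Cd^{-2}\qquad\text{for }\zeta=e^{i\phi},\ \ \pi/4\le\phi\le3\pi/4. \tag{13}
$$

Put $\chi(\zeta)=\zeta^3/(\zeta+i)^6$. Cauchy's formula gives
$$
\chi(\zeta)f(\zeta)=\frac1{2\pi i}\int_{\mathbb R}\frac{\chi(t)f(t)}{t-\zeta}\,dt .
$$
On each half-line substitute $t=\pm\tau/(1-\tau)$, and write $\delta=\tau(1-\tau)$. That part of the integral becomes $\int_0^1ab\,e^{-id\Phi}\,d\tau$, where the three functions are as follows.

- The polynomial $a(\tau)=p(1-\tau,\pm\tau)$ is convex and takes values in $[0,1]$ on $[0,1]$.
- The function $b$ is $\delta^2$ times a function whose $C^2$ norm is bounded uniformly in $\zeta$. So $|b^{(j)}|\le C\delta^{2-j}$ for $j\le2$.
- By (10), the phase satisfies $\Phi'=\mp\frac2\pi\,\frac{\log(\tau/(1-\tau))}{2\tau-1}$. So $|\Phi'|\ge4/\pi$, and $\psi=1/\Phi'$ satisfies $|\psi^{(j)}|\le C\delta^{-j}$ for $j\le2$.

Integrate by parts twice. The boundary terms vanish, and the modulus of the integral is at most
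$$
d^{-2}\int_0^1\big|(\psi(\psi ab)')'\big|\,d\tau\le Cd^{-2}\int_0^1\big(a+\delta|a'|+\delta^2a''\big)\,d\tau .
$$
Convexity gives $\delta|a'|\le1$. Also, $\int_0^1\delta a''=a(0)+a(1)-2\int_0^1a\le2$. Since $|\chi(\zeta)|\ge2^{-6}$, this proves (13).

The coefficient of $x_1^mx_2^m$ in $p$ is at most $\frac1\pi\int_0^\pi|f(e^{i\phi})||F(e^{i\phi})|^d\,d\phi$. Outside the arc in (13), $|F(e^{i\phi})|$ stays below a constant smaller than $2\kappa$. Hence (11) and (13) give $p(\mathbf e_1^m,\mathbf e_2^m)\le Cm^{-2}\kappa^{2m}$. ∎

### 3.5 The Optimal Shift

The forms that arise in algorithms are of the special type $\mathcal A\mathbf x^d-\alpha\|\mathbf x\|^d$. The shift $\alpha=(d-1)\|\mathcal A\|$ is the one Kolda and Mayo [11] use to guarantee concavity. We show that the same shift guarantees (1), even though concavity itself does not.

Let $\mathcal E(\mathbf x_1,\dots,\mathbf x_d)$ be the symmetric multilinear function of $\|\mathbf x\|^d$. It is the mean of $\prod_{\{i,j\}\in\mathcal M}\langle\mathbf x_i,\mathbf x_j\rangle$ over all perfect matchings $\mathcal M$ of $\{1,\dots,d\}$.

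**Theorem 6.** *Let $f(\mathbf x)=\mathcal A\mathbf x^d$. For all unit vectors $\mathbf x_1,\dots,\mathbf x_d$,*
$$
\Big|f(\mathbf x_1,\dots,\mathbf x_d)-\frac1d\sum_if(\mathbf x_i)\Big|\le(d-1)\|\mathcal A\|\,\big(1-\mathcal E(\mathbf x_1,\dots,\mathbf x_d)\big). \tag{14}
$$
*Hence, for $\alpha\ge(d-1)\|\mathcal A\|$, the form $h_\alpha=f-\alpha\|\cdot\|^d$ satisfies*
$$
\frac1d\sum_ih_\alpha(\mathbf x_i)\le h_\alpha(\mathbf x_1,\dots,\mathbf x_d). \tag{15}
$$
*For every even $d$, no constant smaller than $d-1$ guarantees even (1).*

*Proof.* Inequality (15) follows from (14) because $\mathcal E\le1$. To prove (14), normalize $\|\mathcal A\|=1$.

By Lemma 1, both forms $(d-1)\|\cdot\|^d\pm f$ are convex. So (6) proves (14) for $d\le4$.

Let $d\ge6$, and let $D$ be the left side of (14). Lemma 1 gives $D\le2$, so we may assume
$$
(d-1)(1-\mathcal E)<2. \tag{16}
$$
We use the notation
$$
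\bar{\mathbf x}=\frac1d\sum_i\mathbf x_i,\quad\mathbf y_i=\mathbf x_i-\bar{\mathbf x},\quad s_i=\|\mathbf y_i\|^2,\quad s=\frac1d\sum_is_i=1-\|\bar{\mathbf x}\|^2,\quad a_{ij}=1-\langle\mathbf x_i,\mathbf x_j\rangle .
$$
Then $a_{ij}=\frac12\|\mathbf y_i-\mathbf y_j\|^2$ and $\sum_ja_{ij}=\frac d2(s_i+s)$. The mean of $a_{ij}$ over $i\ne j$ is $\bar a=ds/(d-1)$.

For $b_1,\dots,b_m\in[0,2]$, the identity $1-\prod_j(1-b_j)=\sum_jb_j\prod_{i<j}(1-b_i)$ implies
$$
\sum_jb_j-\sum_{i<j}b_ib_j\le1-\prod_j(1-b_j)\le\sum_jb_j .
$$
Averaging over matchings gives
$$
m\bar a-\binom m2\operatorname{mean}(a_{ij}a_{kl})\le1-\mathcal E\le m\bar a, \tag{17}
$$
where the mean is over distinct $i,j,k,l$.

*Step 1: choice of signs.* Each matching product is at most the mean of the squares of its first two factors. So $\mathcal E\le\operatorname{mean}_{i\ne j}\langle\mathbf x_i,\mathbf x_j\rangle^2$. By (16), the trace-one matrix $N=\frac1d\sum_i\mathbf x_i\mathbf x_i^\top$ therefore satisfies $\operatorname{tr}N^2>1-2/d$.

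Let $\lambda$ be its largest eigenvalue, with unit eigenvector $\mathbf u$. Both $\lambda$ and $\lambda^2+(1-\lambda)^2$ are at least $\operatorname{tr}N^2$. Hence $\lambda>1-2/d$ and $\lambda(1-\lambda)<1/d$.

Change signs so that $\langle\mathbf x_i,\mathbf u\rangle\ge0$ for all $i$. For the new vectors, $\|\bar{\mathbf x}\|\ge\frac1d\sum_i\langle\mathbf x_i,\mathbf u\rangle^2=\lambda$. Thus
$$
s\le\lambda(1-\lambda)\Big(1+\frac1\lambda\Big)<\frac{2(d-1)}{d(d-2)}. \tag{18}
$$
By (17), the new value of $\mathcal E$ exceeds $-2/(d-2)\ge-\frac12$. The old value exceeds $\frac35$ by (16), and the two values agree up to the product of the signs. So an even number of signs was changed, and neither side of (14) is affected. We keep the new vectors.

*Step 2: a lower bound for $1-\mathcal E$.* For fixed $i\ne j$, the mean of $a_{kl}$ over distinct $k,l\notin\{i,j\}$ is at most $(ds-s_i-s_j)/(d-3)$. Also,
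$$
\operatorname{mean}_{i\ne j}(a_{ij}s_i)=\frac d{2(d-1)}\operatorname{mean}_i\big(s_i(s_i+s)\big)\ge\bar as .
$$
Therefore $\operatorname{mean}(a_{ij}a_{kl})\le\frac{d-2}{d-3}\bar as$. Put
$$
V=\frac{d^2s}2,\qquad w=(m-1)s,\qquad\nu=\frac{d-2}{2(d-3)}\le\frac23 .
$$
Then (17) gives
$$
(d-1)(1-\mathcal E)\ge V(1-\nu w). \tag{19}
$$
We have $w<1$ by (18), and $V=d^2w/(d-2)\ge9w$. On $[\frac13,1]$ we have $9w(1-\frac23w)>2$. Thus (16) and (19) force
$$
w<\tfrac13,\qquad s<\tfrac16,\qquad V<3. \tag{20}
$$

*Step 3: an upper bound for $D$.* Put $\mathbf z_i=\bar{\mathbf x}+t\mathbf y_i$. Then
$$
\|\mathbf z_i\|^2=1-(1-t)s-t(1-t)s_i .
$$
Taylor's formula and $\sum_i\mathbf y_i=\mathbf 0$ give
$$
\frac1d\sum_if(\mathbf x_i)-f(\bar{\mathbf x})=(d-1)\sum_i\int_0^1(1-t)\,f(\mathbf y_i^2,\mathbf z_i^{d-2})\,dt .
$$
Next, differentiate $f(\mathbf z_1,\dots,\mathbf z_d)$ in $t$, substitute $\mathbf y_i=\frac1d\sum_j(\mathbf y_i-\mathbf y_j)$, and combine the terms $(i,j)$ and $(j,i)$. This gives
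$$
f(\bar{\mathbf x})-f(\mathbf x_1,\dots,\mathbf x_d)=\frac1d\sum_{i<j}\int_0^1t\,f\big((\mathbf y_i-\mathbf y_j)^2,(\mathbf z_k)_{k\ne i,j}\big)\,dt .
$$

We bound both integrands by Lemma 1. The first leads to the values at $\sigma=s_i$ of
$$
\sigma\mapsto\sigma(P-Q\sigma)^{m-1},\qquad P=1-(1-t)s,\quad Q=t(1-t).
$$
This function is concave where $0\le mQ\sigma\le2P$. That range includes $[0,ds]$, because there $mQ\sigma\le V/4<1<2P$ by (20). Jensen's inequality and $\sum_{i<j}\|\mathbf y_i-\mathbf y_j\|^2=d^2s$ now yield
$$
D\le d(d-1)s\int_0^1(1-t)\big(1-(1-t^2)s\big)^{m-1}dt+ds\int_0^1t\big(1-(1-t)s\big)^{m-1}dt .
$$
Put $\beta=(m-2)/(m-1)$. For $0\le b\le1$ we have $(1-bs)^{m-1}\le1-bw+\frac12\beta b^2w^2$. Integrating gives $D\le V(1-\nu'w)$, where
$$
\nu'=\frac{d-1}d\Big(\frac56-\frac{11}{30}\beta w\Big)+\frac1d\Big(\frac13-\frac1{12}\beta w\Big).
$$
If $d=6$, then $\beta w<\frac16$, so $\nu'>0.69>\nu$. If $d\ge8$, then $\beta w<\frac13$, so $\nu'>\frac78\cdot\frac{32}{45}>\frac35\ge\nu$. Together with (19), this proves (14).

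*Step 4: optimality.* Take $f=-\operatorname{Re}(x_1+ix_2)^d$, which has norm $1$. Take $m$ copies of each of the vectors $(\cos t,\pm\sin t)$. Then $f(\mathbf x_1,\dots,\mathbf x_d)=-1$, $f(\mathbf x_i)=-\cos dt$, and $s=\sin^2t$. By (17), for every $i$,
$$
h_\alpha(\mathbf x_1,\dots,\mathbf x_d)-h_\alpha(\mathbf x_i)=\frac{d^2t^2}2\Big(\frac\alpha{d-1}-1\Big)+O(t^4).
$$
If $\alpha<d-1$, this is negative for small $t\ne0$, so (1) fails. ∎

**Remark 1.** Our shift differs from that of [8] in two ways.

First, it must be symmetrized. With the paired term $\alpha\langle\mathbf x_1,\mathbf x_2\rangle\langle\mathbf x_3,\mathbf x_4\rangle$ and $f=(x_1^2-x_2^2)^2$, the blocks $(\mathbf e_1,\mathbf e_1,\mathbf e_2,\mathbf e_2)$ have value $-\frac13-\alpha$. The minimum of $h_\alpha$ on the sphere is $-\alpha$, so no $\alpha$ makes that model exact.

Second, $\alpha=\|\mathcal A\|_F$ does not ensure concavity. The form $6x_1^2x_2^2$ has $\|\mathcal A\|_F=\sqrt6$ but needs $\alpha\ge3$. The computable choice $\alpha=(d-1)\|\mathcal A\|_F$ is always admissible in Theorem 6.

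## 4 Applications

### 4.1 Extremal Generalized Tensor Eigenpairs

Let $\mathcal B$ be positive definite. The Dinkelbach subproblem of [8] minimizes $(\mathcal A-\theta\mathcal B)\mathbf x^d$ on the unit sphere. Theorem 6 converts any decrease of its multilinear model into a decrease of the eigenvalue quotient.

**Corollary 1.** *Let $\|\mathbf x_0\|=1$ and $\theta=\mathcal A\mathbf x_0^d/\mathcal B\mathbf x_0^d$. Let $h_\alpha=(\mathcal A-\theta\mathcal B)\mathbf x^d-\alpha\|\mathbf x\|^d$ with $\alpha\ge(d-1)\|\mathcal A-\theta\mathcal B\|$. Suppose that unit vectors $\mathbf x_i$ satisfy $h_\alpha(\mathbf x_1,\dots,\mathbf x_d)\le h_\alpha(\mathbf x_0)-\delta$ for some $\delta\ge0$. Then*
$$
\min_{1\le i\le d}\frac{\mathcal A\mathbf x_i^d}{\mathcal B\mathbf x_i^d}\le\theta-\frac\delta{\|\mathcal B\|}.
$$

*Proof.* We have $h_\alpha(\mathbf x_0)=-\alpha$. By (15), some block satisfies $(\mathcal A-\theta\mathcal B)\mathbf x_i^d\le-\delta$. Divide by $\mathcal B\mathbf x_i^d\in(0,\|\mathcal B\|]$. ∎

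In particular, start PAM for this model at $(\mathbf x_0,\dots,\mathbf x_0)$. The Dinkelbach values are then nonincreasing, however early the inner iteration is stopped.

One might instead normalize by $\mathcal B\mathbf x^d=1$ and rely on concavity alone. This already fails for H-eigenvalues.

**Corollary 2.** *For $n\ge2$ and $S=\{\mathbf x:\sum_jx_j^d=1\}$, we have $\Gamma_d(S)\ge\frac12A_m^*\ge c\,d^{-2}\kappa^d$.*

*Proof.* The projection of $S$ onto two coordinates lies in the square with vertices $\pm\mathbf u,\pm\mathbf v$, where $\mathbf u=(1,1)$ and $\mathbf v=(1,-1)$. It contains $2^{-1/d}\mathbf u$ and $2^{-1/d}\mathbf v$. A convex form with $p(\mathbf u),p(\mathbf v)\le1$ is at most $1$ on the square. By (4), $\frac12p(\mathbf u^m,\mathbf v^m)\le\Gamma_d(S)$. Take the supremum over $p$ and apply Theorem 5. ∎

### 4.2 Inhomogeneous Objectives and the High-order Trust-region Subproblem

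Let $f$ be any polynomial of degree at most $d$, and let $S$ be any nonempty compact subset of the ball $\|\mathbf x\|\le\Delta$. Put
$$
\hat{\mathbf x}=\big(1,\mathbf x,\sqrt{\Delta^2-\|\mathbf x\|^2}\big)\in\mathbb R^{n+2}.
$$
Let $\mathcal T$ be the symmetric tensor of the homogenization $x_0^df(\mathbf x/x_0)$, regarded as a form that does not depend on the last coordinate. Define
$$
H_\alpha(\mathbf x_1,\dots,\mathbf x_d)=\langle\mathcal T,\hat{\mathbf x}_1\circ\dots\circ\hat{\mathbf x}_d\rangle+\alpha\big[(1+\Delta^2)^m-\mathcal E(\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_d)\big].
$$
Up to an additive constant, $H_\alpha$ is multilinear in the lifted blocks $\hat{\mathbf x}_i$.

**Corollary 3.** *If $\alpha\ge(d-1)\|\mathcal T\|$, then $\frac1d\sum_if(\mathbf x_i)\le H_\alpha(\mathbf x_1,\dots,\mathbf x_d)$ on $S^d$, and*
$$
\min_Sf=\min_{S^d}H_\alpha .
$$
*Every block of a minimizer of $H_\alpha$ minimizes $f$ on $S$.*

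*Proof.* All the vectors $\hat{\mathbf x}_i$ have length $\sqrt{1+\Delta^2}$. So (15), after rescaling, gives the inequality. The remaining statements follow because $H_\alpha(\mathbf x,\dots,\mathbf x)=f(\mathbf x)$. ∎

If $S$ lies on the sphere of radius $\Delta$, the last coordinate vanishes and $H_\alpha$ is affine in each original block. This covers the boundary trust-region problem of [8] and optimization over $\{\pm1\}^n$. Taking $S$ to be the whole ball covers the full trust-region subproblem of any order, including interior minimizers. In that case each block update minimizes a linear function over a hemisphere.

## 5 Conclusions

We have determined when concavity justifies a multilinear model. It does so on all compact sets when $d\le4$, and in all even degrees only on sets whose symmetric convex hull is an ellipsoid. On every other set the loss is exponential in the degree. For two blocks repeated equally often, the worst loss has exact order $d^{-2}\kappa^d$. A symmetric Euclidean shift with the optimal constant $d-1$, combined with a lift to a sphere, removes the loss for all objectives and all compact sets.

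Two quantitative questions remain. Theorem 4 places the growth rate of $\Gamma_d$ between $1.508$ and $2.66$, but we have not determined it or shown that $\Gamma_d^{1/d}$ converges. Theorem 5 also does not identify the first odd $m$ with $A_m^*>1$.

## References

1. Ahmadi, A.A., de Klerk, E., Hall, G.: Polynomial norms. SIAM J. Optim. 29, 399–422 (2019)
2. Banach, S.: Über homogene Polynome in $(L^2)$. Studia Math. 7, 36–44 (1938)
3. Baran, M.: Homogeneous extremal function for a ball in $\mathbb R^2$. Ann. Polon. Math. 71, 141–150 (1999)
4. Benítez, C., Sarantopoulos, Y.: Characterization of real inner product spaces by means of symmetric bilinear forms. J. Math. Anal. Appl. 180, 207–220 (1993)
5. Chen, B., He, S., Li, Z., Zhang, S.: Maximum block improvement and polynomial optimization. SIAM J. Optim. 22, 87–107 (2012)
6. Chen, H., Chen, Y., Wang, C., Fan, Q.: Tensor based proximal alternating minimization method for a kind of inhomogeneous quartic optimization problem. arXiv:2512.24872
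7. Chen, H., He, H., Wang, Y., Zhou, G.: An efficient alternating minimization method for fourth degree polynomial optimization. J. Global Optim. 82, 83–103 (2022)
8. Chen, H., Zhu, W., Cartis, C.: Tensor-based Dinkelbach method for computing generalized tensor eigenvalues and its applications. arXiv:2501.09735
9. Dimant, V., Galicer, D., Rodríguez, J.T.: The polarization constant of finite dimensional complex spaces is one. arXiv:1908.08107
10. El Khadir, B.: On sum of squares representation of convex forms and generalized Cauchy–Schwarz inequalities. SIAM J. Appl. Algebra Geom. 4, 377–400 (2020)
11. Kolda, T.G., Mayo, J.R.: Shifted power method for computing tensor eigenpairs. SIAM J. Matrix Anal. Appl. 32, 1095–1124 (2011)
12. Mao, Y., Wang, J.: Every convex ternary sextic is a sum of squares. arXiv:2612.18636
13. Reznick, B.: Blenders. In: Notions of Positivity and the Geometry of Polynomials, pp. 345–373. Birkhäuser (2011)
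14. Asymptotic behavior of complexified polynomials on real Banach spaces. Preprint, arXiv:2612.32284
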